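\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\qq}{\mathsf{Q}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Exact minimax power for repeated flares,\\ and the price of an origin of time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a noisy record of length $N$ that may contain $K$ short flares at unknown times. In the Gaussian white noise model we find the exact limiting minimax power along the whole sparse detection boundary, where $K=N^{\kappa+o(1)}$ and $0<\kappa<1/2$. This was known when the flares sit on a given grid. Without the grid, the answer is governed by a fractional moment of an exponential functional of fractional Brownian motion, which we evaluate for box-shaped and for smooth flares. It is attained by an explicit function of the sliding likelihood ratio statistics. For box-shaped flares we also find the exact power of the best rule that asks for $k$ significant disjoint positions of a sliding window, and of the best test based on a fixed partition of the record. At equal level, the first needs a bounded multiple of the optimal number of flares if $\kappa<1/4$, and loses a factor of order $(\log N)^{1/4}$ if $\kappa>1/4$. The second loses at least a factor of order $(\log N)^{1/2}$ when the flare times are uniformly random, and a power of $N$ in the worst case.
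\end{abstract}

\section{Introduction}

Consider a record of independent measurements, about $N$ time windows long, in which a null hypothesis may fail during $K$ short episodes, or flares. Motivated by $\gamma$-ray astronomy, Dolera et al.\ (2018) compared two ways of looking for them. Both reject when at least $k$ disjoint windows have a significant likelihood ratio (LR) statistic. The standard rule uses the windows of one partition of the record, and so depends on an arbitrary origin of time. Their new rule lets the window slide. They obtained the joint null law of the sliding statistics for fixed $N$, and observed that at a common threshold the new rejection region contains the standard one. But the level then grows together with the power, and three questions remain: Q1) what is the largest power that any test of a given level can guarantee? Q2) how close does the sliding rule come, and with which $k$ and threshold? Q3) how much is lost by fixing an origin of time?

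We study these questions in the local limit of their model. Take the window as the unit of time, and let $r$ be the number of constraints in the null hypothesis. For large groups of equal size and local alternatives, the normalized partial sums of the efficient score behave as a Brownian motion with drift (see Chapters 7 and 16 of van der Vaart, 1998). When the groups are short compared with the window, this leads to the observation of
\begin{equation}\label{model}
\mathrm{d}Y(t)=f(t)\ud t+\mathrm{d}W(t),\qquad 0\le t\le N+1,
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb{R}^r$, with null hypothesis $H_0:f=0$. The Wilks statistic of the window $[t,t+1]$ becomes $|Y(t+1)-Y(t)|^2$. Under $H_0$, these statistics have the multivariate chi-square laws of Theorem 2 of Dolera et al.\ (2018). All our results are statements about \eqref{model}.

If flares can start only at integer times, we have the sparse normal means problem. In the scalar case, Ingster (1997) found its detection boundary and the exact power on that boundary; see also Donoho and Jin (2004) and Ditzhaus and Janssen (2018). One signal at an unrestricted position was treated by D\"umbgen and Spokoiny (2001), Arias-Castro et al.\ (2005) and Chan and Walther (2013). For many such signals, see Jeng et al.\ (2010) and, above all, Kou and Walther (2022), who found the leading constant of the critical amplitude. The preprint arXiv:2612.47594 gives separation rates up to constant factors for collections of rectangular blocks, and an exact risk curve for certain growing collections of squares. The leading constant of the amplitude determines $K$ only up to a factor $N^{o(1)}$, and at that precision a sliding window and a fixed partition are equally good against uniformly placed flares. To our knowledge, the exact power has not been determined for polynomially many signals at unrestricted positions.

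In this paper we answer Q1) for a general flare profile, and Q2) and Q3) for the box profile. The optimal power is that of Ingster's problem with an explicit effective number of cells. The sliding rule, properly tuned, beats every test based on a fixed partition by an unbounded factor in the number of flares, although it is not always optimal itself.

\section{Methodology}

A flare with starting time $\tau\in[0,N]$ and direction $v$, a unit vector of $\mathbb{R}^r$, is the function $t\mapsto\mu\psi(t-\tau)v$. The integer $N$ tends to infinity, and we assume the following.
\begin{enumerate}
\item[C1)] The profile $\psi$ vanishes outside $[0,1]$ and, for some $c_\psi>0$ and $\nu\in(0,2]$,
\[
\rho(t):=\int\psi(s)\psi(s+t)\ud s=1-c_\psi|t|^\nu+o(|t|^\nu)\qquad(t\to0).
\]
\item[C2)] For some $\beta\in(0,1)$, $\mu=\beta\sqrt{2\log N}+O(1)$ and $K=N^{\kappa+o(1)}$. Here $\kappa=\kappa(\beta)$ equals $1/2-\beta^2$ if $\beta\le1/2$, and $(1-\beta)^2$ if $\beta>1/2$.
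\end{enumerate}
The box profile $\psi=\mathbf 1_{[0,1]}$ has $c_\psi=\nu=1$, and smooth profiles have $\nu=2$. Condition C2) places us on the detection boundary.

Let $\mathcal F$ be the set of sums of $K$ flares whose starting times are at least $1$ apart. Let $\overline\pp$ be the law of $Y$ when $f$ is a sum of $K$ independent flares with uniform starting times and directions. Call a flare \emph{isolated} if it starts in $[2,N-2]$, at distance at least $3$ from all other starting times. Since $K^2/N\to0$, under $\overline\pp$ all flares are isolated with probability tending to one. Fix $\alpha\in(0,1)$. A sequence of tests has \emph{level} $\alpha$ if the upper limit of its size is at most $\alpha$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, with $\Phi(z_\alpha)=1-\alpha$. Let $Z$ be standard normal in $\mathbb{R}^r$, let $g$ be the density of $|Z|$, and fix a unit vector $e$. Put $\Psi(y):=\int\exp(y\langle e,v\rangle)\ud v$, where $\mathrm{d}v$ is the uniform probability on the unit sphere. Define $a$ by $N\pp(|Z|>a)=1$, and set
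\[
b:=\min\{2,1/\beta\},\qquad\gamma:=b-1,\qquad
\delta_N:=\begin{cases}K\{\Psi(\mu^2)\Phi(a-2\mu)/N\}^{1/2}&\text{if }\beta\le1/2,\\ K\,\pp(|\mu e+Z|>a)&\text{if }\beta>1/2.\end{cases}
\]
The index $\delta_N$ measures the strength of the signal when the flares are known to start at integer times.

The limiting power is described by Ingster's experiments, indexed by $\lambda\ge0$. If $\beta\le1/2$, one tests $\mathcal N(0,1)$ against $\mathcal N(\lambda,1)$. If $\beta>1/2$, one observes a Poisson process on $(0,\infty)$ and tests the mean function $m\mapsto m$ against $m\mapsto m+\lambda m^{1-\beta}$. These two laws are equivalent because $1/2<\beta<1$. In both cases, let $\zeta$ be the log-likelihood ratio and $\Pi(\lambda)$ the power of the most powerful test of size $\alpha$. Thus $\Pi(0)=\alpha$, and $\Pi(\lambda)=\Phi(\lambda-z_\alpha)$ if $\beta\le1/2$. For $\lambda>0$ the law of $\zeta$ has no atoms, being Gaussian or infinitely divisible with infinite L\'evy measure. Let $c_\alpha$ be its upper $\alpha$-quantile under the null.

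Let $B$ be a two-sided fractional Brownian motion with $\mathsf{Var}\,B(s)=|s|^\nu$. The effect of the unknown times is expressed by
\begin{equation}\label{opt}
J:=\int_{\mathbb R}e^{\sqrt2B(s)-b|s|^\nu}\ud s,\qquad w:=(c_\psi\mu^2)^{1/\nu},\qquad
\lambda_N^{(opt)}:=\delta_N\big\{\ee\,(J/w)^\gamma\big\}^{1/b}.
\end{equation}

To describe the optimal test, put $S_t:=\int\psi(s-t)\ud Y(s)$ and $R_t:=|S_t|$. For the box profile, $R_t^2$ is the sliding Wilks statistic. With $\eps:=K/N$ and $\omega(u):=u^{-1}\log(1+u)$, define
\[
\ell_t:=e^{-\mu^2/2}\Psi(\mu R_t),\qquad U_t:=\eps\int_{[t-1,t+1]\cap[0,N]}\ell_s\ud s,\qquad T:=\eps\int_0^N\ell_t\,\omega(U_t)\ud t-K .
\]
A second statistic takes care of crowded flares. Let $D$ be the Lebesgue measure of the set of $s\in[0,N]$ such that $R_t^2+R_{t'}^2\ge b^2\mu^2$ for some $t,t'\in[0,N]$ with $s\le t\le s+1$ and $1\le t'-t\le3$. Put $\sigma_0:=(1-b^2\beta^2)/2$ and $\eta_0:=\beta^2\{(b-1)^2-(b-\sqrt2)_+^2\}/4>0$. Neither $T$ nor $D$ involves a partition of the record. We can now state the main result.

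\begin{theorem}\label{thm:opt}
Assume C1)--C2), and let $\lambda_N^{(opt)}\to\lambda\in[0,\infty)$.
\begin{itemize}
\item[i)] Every sequence of tests of level $\alpha$ has power at most $\Pi(\lambda)+o(1)$ under $\overline\pp$. Hence the same bound holds for its smallest power over $\mathcal F$.
\item[ii)] If $\lambda>0$, the test that rejects when $T>c_\alpha$ or $D-\ee_0D>N^{\sigma_0+\eta_0}$ has level $\alpha$, and its smallest power over $\mathcal F$ tends to $\Pi(\lambda)$.
\item[iii)] $\ee J^\gamma=b/\Gamma(b)$ if $\nu=1$, and $\ee J^\gamma=\sqrt b\,(\pi/b)^{\gamma/2}$ if $\nu=2$.
\end{itemize}
\end{theorem}

Up to a factor $1+o(1)$, $\lambda_N^{(opt)}$ is the index $\delta_N$ with $N$ replaced by $Nw(\ee J^\gamma)^{-1/\gamma}$; see \eqref{scale} below. This is the effective number of cells. For the box profile it equals $N\mu^2\{\Gamma(b)/b\}^{1/(b-1)}$, which reduces to $N\mu^2/2$ for all $\beta\le1/2$.

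The next two theorems concern the box profile. Let $C(x)$ be the largest number of times in $[0,N]$, at least $1$ apart, at which $R_t\ge x$. A \emph{sliding rule} rejects when $C(x)\ge k$, where $k=k_N\ge1$ and $x=x_N\to\infty$. Define $m_k$ by $\pp(\mathrm{Poisson}(m_k)\ge k)=\alpha$, and set
\[
\lambda_N^{(new)}:=\begin{cases}\frac{4\sqrt2}{3}(2\pi)^{-1/4}\mu^{-3/2}\,\delta_N&\text{if }\beta<1/2,\\[2pt] \frac{2b^2}{b+1}(b\mu)^{-2\gamma/b}\,\delta_N&\text{if }\beta>1/2.\end{cases}
\]

\begin{theorem}\label{thm:new}
Assume C2) with $\beta\ne1/2$, let $\psi$ be the box profile, and let $\lambda_N^{(new)}\to\lambda\in[0,\infty]$. Under $\overline\pp$, or along any sequence of sums of $K$ isolated flares, the largest limiting power of sliding rules of level $\alpha$ is as follows.
\begin{itemize}
\item[i)] If $\beta<1/2$, it is $\Phi(\lambda-z_\alpha)$. It is attained with $x=2\mu$ and $k\sim Nxg(x)$.
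\item[ii)] If $\beta>1/2$, it is $\max_{k\ge1}\pp(\mathrm{Poisson}(m_k+\lambda m_k^{1-\beta})\ge k)$. It is attained with a maximizing $k$ and $Nxg(x)=m_k$.
\end{itemize}
Both expressions are read as $1$ if $\lambda=\infty$.
\end{theorem}

A \emph{partition test} is any test that depends only on $S_0,S_1,\dots,S_N$. This class contains the standard rule, and every other function of the Wilks statistics of these windows. Put
\[
\lambda_N^{(st)}:=\frac{2\delta_N}{\gamma\mu^2}.
\]

\begin{theorem}\label{thm:st}
Let $\psi$ be the box profile.
\begin{itemize}
\item[i)] If C2) holds and $\lambda_N^{(st)}\to\lambda\in[0,\infty)$, the largest limiting power under $\overline\pp$ of partition tests of level $\alpha$ is $\Pi(\lambda)$.
\item[ii)] If $\mu$ is as in C2) and $K\le N^{\kappa'}$ with $\kappa'<\kappa(\beta/\sqrt2)$, every sequence of partition tests of level $\alpha$ has smallest power over $\mathcal F$ at most $\alpha+o(1)$.
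\end{itemize}
\end{theorem}

All three indices are proportional to $K$, so their ratios compare the numbers of flares that the procedures need. For the box profile,
\[
\frac{\lambda_N^{(st)}}{\lambda_N^{(opt)}}=\frac2\gamma\Big\{\frac{\Gamma(b)}{b\mu^2}\Big\}^{1/b},\qquad
\frac{\lambda_N^{(new)}}{\lambda_N^{(opt)}}=\begin{cases}\frac43(2\pi)^{-1/4}\mu^{-1/2}&\text{if }\beta<1/2,\\[2pt] 2\,\Gamma(1+b)^{1/b}/(1+b)&\text{if }\beta>1/2.\end{cases}
\]
In particular $\lambda_N^{(new)}/\lambda_N^{(st)}\to\infty$. For every $\beta\neq1/2$ there is therefore a range of $K$ in which, under $\overline\pp$, a sliding rule has power tending to one while no partition test does better than its level.

\section{Discussion}

Our results support the proposal of Dolera et al.\ (2018), and show in which sense their rule is more powerful. At equal level it is better on average over the flare times. It is better by a power of $N$ in the worst case over isolated flares, because $\kappa(\beta/\sqrt2)>\kappa(\beta)$. It is not uniformly better. Take $\beta>1/2$, $\delta_N\to\infty$ and $\lambda_N^{(new)}\to0$, with isolated flares at integer times. Then the standard rule with $k=1$ has power tending to one, and by Theorem~\ref{thm:new} no sliding rule has any power beyond its level.

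Theorem~\ref{thm:new} also settles the choice of $k$. For a few strong flares ($\beta>1/2$), a bounded $k$ is best, and only a constant factor in $K$ is lost. For many weak flares ($\beta<1/2$), the threshold should be twice the amplitude and $k=N^{1-4\beta^2+o(1)}$. Counting then loses a factor of order $(\log N)^{1/4}$, which $T$ recovers. The statistic $T$ is a damped version of the average likelihood ratio studied by Chan and Walther (2013).

The function of $J$ in \eqref{opt} plays for the optimal test the role that the constant of Pickands (1969) plays for the maximum. Our proofs use his local rescaling, the change of measure of Siegmund and Yakir (2000), and the identity of Dufresne (1990).

Several matters are left open. We have not treated the joint limit of $N$ and the group sizes in a general parametric model, nor unknown amplitudes and durations, nor the case $K\ge\sqrt N$. Theorem~\ref{thm:new} excludes $\beta=1/2$ and bounded thresholds. Finally, the effective large parameter is $\log N$, so the constants are only indicative for a few years of daily windows.

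\section{Proofs}

The proofs rest on five lemmas. We write $c,C$ for positive constants that may change from line to line, and extend $Y$ to the real line when convenient. We use the Borell--TIS inequality: the supremum of an almost surely bounded centred Gaussian process with variances at most $s^2$ exceeds its mean by $u$ with probability at most $\exp(-u^2/2s^2)$.

For $0\le s\le1$ put
\[
h_s(x):=e^{-\mu^2(1-s)^2/2}\Psi(\mu(1-s)x),\qquad h:=h_0,\qquad \bar h(x):=\exp\max\{\mu x-\mu^2/2,\ \mu x/2\}.
\]
Then $\ell_t=h(R_t)$, and $gh_s$ is the density of $|\mu(1-s)e+Z|$. Since $\Psi(y)\le e^y$, we have $h_s\le\bar h$ for all $s$, and $e^{\mu^2s^2/2}h_s\le\bar h$ for $s\le1/2$.

Let $\qq_t$ be the law of the process $R$ when there is a single flare, starting at $t$. It does not depend on the direction. Write $\qq:=\qq_0$ and $U:=\eps\int_{-1}^1\ell_s\ud s$. By the Cameron--Martin formula, $\ell_t$ is the likelihood ratio of a flare at $t$ with uniform direction. Hence, for functionals $G$ of $R$,
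\begin{equation}\label{bias}
\ee_0[\ell_tG]=\ee_{\qq_t}G .
\end{equation}

Laplace's method gives $\Psi(y)\sim c_ry^{-(r-1)/2}e^y$, where $c_r$ is the constant for which $g(x)=x^{r-1}\varphi(x)/c_r$. Therefore, uniformly in $x\ge\mu$,
\begin{equation}\label{dens}
g(x)h(x)\sim(x/\mu)^{(r-1)/2}\varphi(x-\mu),\qquad g(x)h(x)^2\sim\Psi(\mu^2)\varphi(x-2\mu).
\end{equation}
If $x/\mu$ stays in a compact subset of $(1,\infty)$, it follows that $\qq(R_0\ge x)\sim g(x)h(x)/(x-\mu)$. For such $x$ we also have
\begin{equation}\label{ratio}
e^{\mu^2s^2/2}\,\frac{h_s(x)}{h(x)}=e^{\mu^2s}\,\frac{\Psi(\mu(1-s)x)}{\Psi(\mu x)}\le C(1+\mu xs)^{(r-1)/2}e^{-\mu(x-\mu)s}\le Ce^{-c\mu^2s}.
\end{equation}
Moreover $h_s(x)/h(x)\to e^{-(b'-1)u}$ when $x/\mu\to b'$ and $\mu^2s\to u$. Finally, let $\beta>1/2$ and $x=a+O(\mu^{-1}\log\mu)$. Since $a-\mu=(1-\beta)a+O(1)$, comparing both Gaussian tails with their values at $a$ gives
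\begin{equation}\label{scale}
K\,\qq(R_0\ge x)\sim\delta_N\{Ng(x)/x\}^{1-\beta}.
\end{equation}

Two elementary inequalities will be used repeatedly. First, suppose that $X_t$ and $X_s$ are independent for $|t-s|\ge3$, and that $\ee(|X_t|\wedge X_t^2)\le\theta$. Splitting $X_t$ according to whether $|X_t|\le1$ gives
\begin{equation}\label{mom}
\ee\Big|\int_E(X_t-\ee X_t)\ud t\Big|\le C\big(\sqrt{|E|\theta}+|E|\theta\big),
\end{equation}
and likewise for sums. Second, let $P_k$ be the law of the data when $k$ independent copies of a random signal are added to the noise, and let $P_k'$ refer to another random signal. Adding an independent signal is a Markov kernel, so it contracts the total variation distance $\|\cdot\|$. Changing one signal at a time gives
\begin{equation}\label{hybrid}
\|P_k-P_k'\|\le k\|P_1-P_1'\|,\qquad\|P_k-P_j\|\le|k-j|\,\|P_1-P_0\| .
\end{equation}

\begin{lemma}\label{lm:loc}
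The integral $N\int g\min\{\eps\bar h,(\eps\bar h)^2\}\ud x$ over $[0,\infty)$ is at most $N^{o(1)}$. For every fixed $\eta>0$, its part over $\{|x/\mu-b|>\eta\}$ is $O(N^{-c})$. For Borel sets $E\subset[0,N]$,
\begin{equation}\label{crude}
\ee_0\Big|\eps\int_E(\ell_t-1)\ud t\Big|\le N^{o(1)}(|E|/N)^{1/2}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:loc}}.
On $[0,\mu]$ we have $N\eps^2g\bar h^2\le N^{2\kappa-1+\beta^2+o(1)}$, and $2\kappa-1+\beta^2<0$. For $x\ge\mu$,
\[
N\eps g\bar h=CKx^{r-1}e^{-(x-\mu)^2/2},\qquad N\eps^2g\bar h^2=C\,\frac{K^2e^{\mu^2}}N\,x^{r-1}e^{-(x-2\mu)^2/2}.
\]
By C2), $K^2e^{\mu^2}/N=N^{o(1)}e^{(b\mu-2\mu)^2/2}$. If $\beta\le1/2$, use the second expression for all $x\ge\mu$. If $\beta>1/2$, use it for $x\le b\mu$, and use the first for $x>b\mu$, noting that $K=N^{o(1)}e^{(b\mu-\mu)^2/2}$. This proves the first two claims. The third follows from \eqref{mom} with $X_t=\eps\ell_t$. \ $\square$

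\medskip
We may thus fix $\eta_N\to0$, with $\eta_N\mu\to\infty$, such that the integral of Lemma~\ref{lm:loc} outside $\mathcal I:=\{x:|x/\mu-b|\le\eta_N\}$ is $o(\mu^{-2})$. Let $\pp^x$ and $\ee^x$ refer to $\qq$ conditioned on $R_0=x$.

\begin{lemma}\label{lm:peak}
We have $\ee^x\ell_t=h_{1-|\rho(t)|}(x)$. If $x/\mu\to b'\in(1,\infty)$, then under $\pp^x$ the process $\mu(R_{s/w}-x)$ converges in law, uniformly on compact sets, to $\sqrt2B(s)-b'|s|^\nu$. If $b'=b$, the variables $J_N:=w\int_{-1}^1\ell_t\ud t/h(x)$ are uniformly integrable and converge in law to $J$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:peak}}.
With a flare at $0$, the mean of $S_t$ is $\rho(t)$ times that of $S_0$. Hence $S_t=\rho(t)S_0+\Delta_t$, where $\Delta$ is a centred Gaussian process independent of $S_0$. Its coordinates are independent, with covariance $\rho(t-t')-\rho(t)\rho(t')$. By rotation invariance, $\pp^x$ is the law of $|x\rho(t)e+\Delta_t|$. Averaging $\ee\exp(\mu\langle v,x\rho(t)e+\Delta_t\rangle-\mu^2/2)$ over $v$ gives the formula for $\ee^x\ell_t$.

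The covariance of each coordinate of $\mu\Delta_{s/w}$ tends to $|s|^\nu+|s'|^\nu-|s-s'|^\nu$. Its increments have variance at most $C|s-s'|^\nu$, which gives tightness. Also $\mu x\{1-\rho(s/w)\}\to b'|s|^\nu$, and the coordinates orthogonal to $e$ contribute $O_P(\mu^{-2})$ to $\mu R_{s/w}$. This proves the convergence of the process. By the asymptotics of $\Psi$, the process $\ell_{s/w}/h(x)$ converges to the exponential of the limit.

The function $\rho$ is continuous, and $|\rho(t)|<1$ for $t\ne0$ because $\psi$ has compact support. So $1-|\rho(t)|\ge c|t|^\nu$ on $[-1,1]$, and \eqref{ratio} gives $\ee^x\ell_{s/w}/h(x)\le Ce^{-c|s|^\nu}$ for $|s|\le w$. Therefore $J_N\to J$ in law. Dominated convergence gives $\ee^xJ_N\to\int e^{-\gamma|s|^\nu}\ud s=\ee J$, whence uniform integrability. \ $\square$

\medskip
Call $F:[0,\infty)\to\mathbb C$ \emph{admissible} if $F(0)=0$ and $F$ is bounded with a bounded continuous derivative. Put $\MM_\lambda(F):=\lambda^2F'(0)$ if $\beta\le1/2$. If $\beta>1/2$, put $z(m):=\lambda(1-\beta)m^{-\beta}$ and
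\begin{equation}\label{M}
\MM_\lambda(F):=\int_0^\infty z(m)F(z(m))\ud m=\lambda^b(1-\beta)^\gamma\int_0^\infty F(u)\,\gamma u^{-b}\ud u .
\end{equation}

\begin{lemma}\label{lm:star}
Let $F$ be admissible and $\lambda\in[0,\infty)$.
\begin{itemize}
\item[i)] If $\lambda_N^{(opt)}\to\lambda$, then $K\ee_\qq F(U)\to\MM_\lambda(F)$.
\item[ii)] If $K'=N^{\kappa+o(1)}$ and $\delta_NK'/K\to\lambda$, then $K'\ee_\qq F(K'h(R_0)/N)\to\MM_\lambda(F)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:star}}.
We prove i). Point ii) is the same argument with $K'$ in place of $K$ and $w=J_N=J=1$. We may assume $\lambda>0$. Indeed $|F(u)|\le C(1-e^{-u})$, the quantity $K\ee_\qq(1-e^{-U})$ increases with $K$, and $\MM_\lambda(1-e^{-u})\to0$ as $\lambda\to0$.

Given $R_0=x$, we have $U=u_xJ_N$ with $u_x:=\eps h(x)/w$. Since $|F(u)|\le C(u\wedge1)$ and $\ee^xU\le2\eps\bar h(x)$, Lemma~\ref{lm:loc} gives
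\begin{equation}\label{local}
K\ee_\qq F(U)=K\int_{\mathcal I}g(x)h(x)\,\ee^xF(u_xJ_N)\ud x+o(1).
\end{equation}
Lemma~\ref{lm:peak} applies along every sequence of points of $\mathcal I$.

Let $\beta\le1/2$. By \eqref{dens}, the main term of \eqref{local} is
\[
\frac{K^2\Psi(\mu^2)}{Nw}\int_{\mathcal I}(1+o(1))\,\varphi(x-2\mu)\,\frac{\ee^xF(u_xJ_N)}{u_x}\ud x .
\]
The last ratio is bounded. By uniform integrability it tends to $F'(0)\ee J$ if $u_x\to0$, and it tends to $0$ if $u_x\to\infty$. As $\lambda_N^{(opt)}$ has a positive limit, on $\mathcal I$ we have
\[
\log u_x=\mu(x-a)-(a-2\mu)^2/4+O(\log\mu).
\]
If $\beta<1/2$, then $u_x\to0$ throughout $\mathcal I$. If $\beta=1/2$, then $a-2\mu$ is bounded, and $u_x$ tends to $0$ or $\infty$ according as $x\le a-\eta$ or $x\ge a+\eta$, for any fixed $\eta>0$. In both cases the integral is $F'(0)\Phi(a-2\mu)\ee J+o(1)$, which gives the limit $\lambda^2F'(0)$.

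Let $\beta>1/2$ and $\lambda_0:=\lim\delta_Nw^{\beta-1}$, so that $\lambda^b=\lambda_0^b\,\ee J^\gamma$. Define $a'$ by $Nwg(a')=a'$. By \eqref{scale}, $K\qq(R_0\ge a')\to\lambda_0$. Hence, with $x=a'+y/a'$ and locally uniformly in $y$,
\[
Kg(x)h(x)/a'\to\lambda_0(1-\beta)e^{-(1-\beta)y},\qquad u_x\to\lambda_0(1-\beta)e^{\beta y}.
\]
Since $1<b<2$, \eqref{dens} shows that on $\mathcal I$ we have $Kgh/a'\le Ce^{-cy}$ for $y\ge0$, and $Kghu_x/a'\le Ce^{cy}$ for $y\le0$. So dominated convergence applies in \eqref{local}. After the substitution $m=e^{-y}$, the limit is $\ee\MM_{\lambda_0}(F(J\,\cdot))$. By \eqref{M} this equals $\ee J^\gamma\,\MM_{\lambda_0}(F)=\MM_\lambda(F)$. \ $\square$

\medskip
For real $\xi$, the functions $G_\xi(u):=(1+u)^{i\xi}-1$ and $F_\xi(u):=G_\xi(u)/u-i\xi$ are admissible. The characteristic function of $\zeta$ is
\begin{equation}\label{cf}
\exp\MM_\lambda(F_\xi)\ \text{ under the null},\qquad\exp\{\MM_\lambda(F_\xi)+\MM_\lambda(G_\xi)\}\ \text{ under the alternative}.
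\end{equation}
For $\beta\le1/2$ these are the laws $\mathcal N(\mp\lambda^2/2,\lambda^2)$. For $\beta>1/2$, \eqref{cf} is Campbell's formula, because $\zeta$ is the limit as $M\to\infty$ of the sum of $\log(1+z(m))$ over the points $m\le M$, minus $\int_0^Mz(m)\ud m$.

\begin{lemma}\label{lm:array}
Suppose that a testing problem has likelihood ratio $\prod_{j\le n}(1-p+A_j)$, where under the null the $A_j$ are i.i.d.\ and nonnegative with mean $p$. Suppose that $n\to\infty$, $np^2\to0$, and $n\ee_0[A_1F(A_1)]\to\MM_\lambda(F)$ for all admissible $F$. Then $\sum_j\{\log(1+A_j)-p\}$ converges under the null to the null law of $\zeta$, and the largest limiting power at level $\alpha$ is $\Pi(\lambda)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:array}}.
We have $\ee_0(1+A_1)^{i\xi}=1+i\xi p+\ee_0[A_1F_\xi(A_1)]$. Multiplying by $e^{-i\xi p}$ and raising to the power $n$ gives the first claim. Next,
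\[
|\log(1-p+A_j)-\log(1+A_j)+p|\le pA_j+p^2,
\]
so the log-likelihood ratio has the same limit. As $\ee_0e^\zeta=1$, Le Cam's first and third lemmas give its convergence under the alternative to the alternative law of $\zeta$. The Neyman--Pearson lemma concludes the proof. \ $\square$

\begin{lemma}\label{lm:max}
For the box profile, let $q(x):=\qq(\max_{|t|\le1}R_t\ge x)$. If $x/\mu\to b'\in(1,\infty)$, then
\[
q(x)\sim\frac{2b'^2}{b'+1}\,\qq(R_0\ge x).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lm:max}}.
Fix an integer $H$, and consider first the maximum over $|t|\le H/\mu^2$. Condition on $R_0=y=x-u/\mu$, with $u>0$. Relative to $\qq(R_0\ge x)$, the density of $u$ tends to $(b'-1)e^{(b'-1)u}$. It is at most $Ce^{Cu}$, because
\begin{equation}\label{shift}
g(y)h_s(y)\le e^{x(x-y)}g(x)h_s(x)\qquad(0\le y\le x).
\end{equation}
Since $R_t\le y+|\Delta_t|$, the conditional probability of reaching $x$ is at most $C_He^{-c_Hu^2}$. By Lemma~\ref{lm:peak} it tends, for almost every $u$, to $\pp(M_H\ge u)$, where $M_H:=\max_{|s|\le H}(\sqrt2B(s)-b'|s|)$. Add the event $R_0\ge x$. Then the probability for this range of $t$, divided by $\qq(R_0\ge x)$, tends to $\ee e^{(b'-1)M_H}$. As $H\to\infty$, $M_H$ increases to the maximum of two independent exponential variables of rate $b'$. So the expectation increases to $2b'^2/(b'+1)$.

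It remains to bound the maximum over $|t-t_j|\le\mu^{-2}$, where $t_j=j/\mu^2$ and $H\le|j|\le\mu^2$. Regress the noise on its value at $t_j$. The mean of $S_t-\rho(t-t_j)S_{t_j}$ has norm at most $2/\mu$. Hence this maximum is at most $R_{t_j}+V/\mu$, where $V\ge0$ is independent of $R_{t_j}$ and has uniformly Gaussian tails. The density of $R_{t_j}$ is $gh_{|t_j|}$. The ratio $h_s/h$ is nonincreasing, because $y\Psi'(y)/\Psi(y)$ is increasing. By \eqref{shift} and \eqref{ratio},
\[
\qq(R_{t_j}+V/\mu\ge x)\le\frac{h_{|t_j|}(x)}{h(x)}\Big\{\qq(R_0\ge x)+\frac{g(x)h(x)}\mu\,\ee\big[Ve^{Vx/\mu}\big]\Big\}\le Ce^{-c|j|}\,\qq(R_0\ge x).
\]
Sum over $j$ and let $H\to\infty$. \ $\square$

\medskip
We turn to the theorems.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:opt}}.
\emph{i)} Take $L:=\lfloor N^{c_0}\rfloor$ with $0<c_0<1-2\kappa$, so that $K\eps L\to0$. Put $n:=\lfloor N/L\rfloor$ and $I_j:=[(j-1)L,jL-1]$ for $j\le n$. The set $E:=[0,N]\setminus\bigcup_jI_j$ has measure $O(N^{1-c})$. We modify $\overline\pp$ in three steps, each of which costs $o(1)$ in total variation.

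First delete the flares starting in $E$. By \eqref{hybrid}, the cost is at most the left side of \eqref{crude}. Next replace $K$ by a Poisson variable of mean $K$. By \eqref{hybrid} and \eqref{crude}, the cost is at most $K^{-1/2}N^{o(1)}$. The numbers of flares starting in the $I_j$ are now independent Poisson variables of mean $p:=\eps(L-1)$. Finally replace them by Bernoulli variables of mean $p$, at cost $np^2\to0$. The resulting likelihood ratio is $\prod_j(1-p+A_j)$, where the $A_j:=\eps\int_{I_j}\ell_t\ud t$ are i.i.d.\ under $H_0$.

By \eqref{bias}, $\ee_0[A_jF(A_j)]=\eps\int_{I_j}\ee_{\qq_t}F(A_j)\ud t$. For $t\in I_j$, let $V_t$ be the part of $A_j$ that comes from times outside $[t-1,t+1]$. Then $\ee_{\qq_t}V_t\le\eps L$ and $A_j\le U_t+V_t$. Equality holds in the last bound if $[t-1,t+1]\subset I_j$, and we call such $t$ interior. The other points of $[0,N]$ have measure $o(N)$. Since an admissible $F$ is Lipschitz and $|F(u)|\le C(1-e^{-u})$,
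\[
n\ee_0[A_1F(A_1)]=(1+o(1))K\ee_\qq F(U)+o\big(K\ee_\qq(1-e^{-U})\big)+O(K\eps L).
\]
This tends to $\MM_\lambda(F)$ by Lemma~\ref{lm:star}, and Lemma~\ref{lm:array} gives the bound under $\overline\pp$. The bound over $\mathcal F$ follows because, under $\overline\pp$, $f\in\mathcal F$ with probability tending to one.

\smallskip
\emph{ii)} We begin with the level. We have
\begin{align*}
T&=\eps\int_0^N(\ell_t-1)\ud t-\eps\int_0^N\ell_t\{1-\omega(U_t)\}\ud t,\\
\sum_j\{\log(1+A_j)-p\}&=\eps\int_{[0,N]\setminus E}(\ell_t-1)\ud t-\sum_j\eps\int_{I_j}\ell_t\{1-\omega(A_j)\}\ud t .
\end{align*}
Under $H_0$ the first terms differ by $o_P(1)$, by \eqref{crude}. For the second terms use \eqref{bias}, together with $|\omega'|\le1$ and $0\le1-\omega(u)\le u\wedge1$. The interior points contribute $O(K\eps L)$ to the expected absolute difference. The other points contribute $o(K\ee_\qq(U\wedge1)+K\eps L)$. Thus $T$ converges to the null law of $\zeta$.

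The statistic $D$ is the integral over $s$ of indicators that are independent at distance $5$. So its variance is at most $C$ times its mean, whatever $f$ is. Under $H_0$, the Borell--TIS inequality bounds the mean of each indicator by $N^{-b^2\beta^2+o(1)}$. Hence $\ee_0D\le N^{2\sigma_0+o(1)}$, and by Chebyshev's inequality $D$ rejects with probability tending to zero. The test has level $\alpha$.

Now take any sequence $f\in\mathcal F$, with starting times $\tau_1<\dots<\tau_K$. By passing to subsequences, it suffices to consider two cases.

Suppose that at least $KN^{-\eta_0}$ flares are not isolated. Then at least $cKN^{-\eta_0}$ indices $j$ satisfy $\tau_j\ge1$ and $\tau_{j+1}-\tau_j<3$. For these, $(S_{\tau_j},S_{\tau_{j+1}})$ has identity covariance and a mean of norm $\sqrt2\mu$. So for $s\in[\tau_j-1,\tau_j]$ the indicator in $D$ has mean at least $\Phi(\sqrt2\mu-b\mu)$. Since $\kappa-\beta^2(b-1)^2=\sigma_0$, these values of $s$ contribute at least $N^{\sigma_0+3\eta_0+o(1)}$ to $\ee_fD$. The set of all $s$ whose indicator is affected by a flare has measure $O(K)$. It contributes at most $N^{\kappa-b^2\beta^2+o(1)}=o(N^{\sigma_0})$ to $\ee_0D$. Hence $\ee_fD-\ee_0D\ge N^{\sigma_0+3\eta_0+o(1)}$, and by Chebyshev's inequality the power tends to one.

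Suppose instead that $(1-o(1))K$ flares are isolated. Let $T_{far}$ be defined as $T$, with the outer integral restricted to times at distance at least $3$ from all $\tau_j$. It involves only the noise. Under $H_0$ we have $T-T_{far}\ge0$, with mean at most $6K\eps\to0$. So $T_{far}$ also converges to the null law of $\zeta$. For an isolated flare, put $V_j:=\eps\int_{1\le|s-\tau_j|\le2}\ell_s\ud s$, which has mean $2\eps$. Since $\omega$ is decreasing and at most $1$,
\[
\eps\int_{\tau_j-1}^{\tau_j+1}\ell_t\,\omega(U_t)\ud t\ge U_{\tau_j}\omega(U_{\tau_j}+V_j)\ge\log(1+U_{\tau_j})-V_j .
\]
The integrand of $T$ is nonnegative, so
\[
T\ge T_{far}+\sum_{j\text{ isolated}}\log(1+U_{\tau_j})-o_P(1).
\]
The variables $U_{\tau_j}$ in this sum, and $T_{far}$, depend on the increments of $Y$ on disjoint sets. Hence they are independent, and each $U_{\tau_j}$ has the law of $U$ under $\qq$. By Lemma~\ref{lm:star}, the characteristic function of the sum tends to $\exp\MM_\lambda(G_\xi)$. By \eqref{cf}, the right side converges to the alternative law of $\zeta$. Therefore $\liminf\pp_f(T>c_\alpha)\ge\Pi(\lambda)$, and i) gives the matching upper bound.

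\smallskip
\emph{iii)} Let $\nu=1$. Dufresne (1990) proved that $\int_0^\infty e^{\sqrt2B(s)-bs}\ud s$ has the law of $1/X$, where $X$ is Gamma$(b,1)$. So $J$ has the law of $1/X+1/X'$, with $X'$ an independent copy. This equals $1/\{\Sigma\Theta(1-\Theta)\}$, where $\Sigma:=X+X'$ is Gamma$(2b,1)$ and $\Theta:=X/\Sigma$ is Beta$(b,b)$, independent of $\Sigma$. As $b-\gamma=1$,
\[
\ee J^\gamma=\frac{\Gamma(b+1)}{\Gamma(2b)}\cdot\frac{\Gamma(2b)}{\Gamma(b)^2}=\frac b{\Gamma(b)} .
\]
If $\nu=2$, then $B(s)=sB(1)$ and $J=(\pi/b)^{1/2}\exp\{B(1)^2/2b\}$. The stated moment follows. \ $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:new}}.
Put $p:=xg(x)$ and $m:=Np$. We use Corollary 7.3 of Piterbarg (1996). For a stationary chi process whose components have correlation $1-|t|+o(|t|)$, smaller than $1$ for $t\neq0$, it states that
\begin{equation}\label{pit}
\pp_0\Big(\max_{0\le t\le H}R_t\ge x\Big)\sim Hp\qquad(x\to\infty,\ H>0\text{ fixed}).
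\end{equation}

\emph{The null law.} Let $\sigma:=1+\inf\{t\ge0:R_t\ge x\}$, which is a stopping time of $W$. Choosing windows greedily from the left is optimal. By the strong Markov property, $\pp_0(C(x)\ge k)=\pp(\sigma_1+\dots+\sigma_k\le N+1)$, where the $\sigma_i$ are independent copies of $\sigma$.

Split the time axis into intervals of length $H$ separated by unit gaps. The maxima of $R$ over these intervals are independent. Apply \eqref{pit} to the intervals and to the gaps, and then let $H\to\infty$. This shows that $p\sigma$ converges to a standard exponential variable and has uniformly exponential tails. Consequently, $C(x)$ converges to Poisson$(m_\infty)$ if $m\to m_\infty<\infty$. If $m\to\infty$, Lyapunov's theorem shows that $(C(x)-m')/\sqrt m$ is asymptotically standard normal, where $m':=(N+1)/\ee\sigma\sim m$.

\emph{The effect of the flares.} Take $K$ isolated flares. Let $C_{far}$ be the count restricted to times at distance at least $2$ from all $\tau_j$. It involves only the noise. Under $H_0$, \eqref{pit} shows that it differs from $C(x)$ by $O_P(Kp)$, and $Kp=o(1+\sqrt m)$.

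Let $C_{near}$ be the number of $j$ such that $\max_{|t-\tau_j|\le1}R_t\ge x$. It is Binomial$(K,q)$, with $q=q(x)$, and it is independent of $C_{far}$. Let $q'\le q$ be the $\qq$-probability that two times in $(-1,1)$, at least $1$ apart, both have $R_t\ge x$. Treating the times with $1\le|t-\tau_j|<2$ by \eqref{pit}, we obtain
\begin{equation}\label{decomp}
0\le C(x)-C_{far}-C_{near}=O_P(Kq'+Kp).
\end{equation}
Two disjoint windows share at most the whole of a flare. So the Borell--TIS inequality gives
\[
q\le e^{-(x-\mu-C)_+^2/2},\qquad q'\le e^{-(2x-\mu-C)_+^2/4}.
\]
In particular, $q'=o(q)$ whenever $x/\mu\to b'\in(1,\infty)$. None of these estimates depends on the positions or directions of the flares, so they also apply under $\overline\pp$.

\emph{The best threshold.} Let $\lambda<\infty$. Pass to a subsequence along which $x/\mu\to b'\in[0,\infty]$ and $m\to m_\infty\in[0,\infty]$. If $Kq=o(1+\sqrt m)$, then \eqref{decomp} shows that the power is at most $\alpha+o(1)$. We claim that this is so whenever $b'\ne b$. Indeed,
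\[
Kq/\sqrt m\le KN^{-1/2}\exp\{\phi(x)+O(x+\mu)\},\qquad\phi(x):=x^2/4-(x-\mu)_+^2/2 .
\]
The function $\phi$ increases on $[0,2\mu]$ and then decreases, and $KN^{-1/2}e^{\phi(b\mu)}=N^{o(1)}$. This proves the claim if $b=2$ or $b'<b$. If $\beta>1/2$ and $b'>b$, the bound on $q$ gives $Kq\to0$. So we may assume $b'=b$.

If $\beta<1/2$, then $m=N^{1-4\beta^2+o(1)}\to\infty$. Lemma~\ref{lm:max} and \eqref{dens} give
\[
\frac{(Kq)^2}m\sim\frac{K^2}N\cdot\frac{64}9\cdot\frac{g(x)h(x)^2}{2\mu^3}\sim\big(\lambda_N^{(new)}\big)^2e^{-(x-2\mu)^2/2}.
\]
By \eqref{decomp}, the flares shift the normal limit of $C(x)$ by $Kq/\sqrt m+o(1)$. The power is therefore at most $\Phi(\lambda-z_\alpha)+o(1)$. This value is attained with $x=2\mu$ and $k=\lceil m'+z_\alpha\sqrt m\rceil$.

If $\beta>1/2$, Lemma~\ref{lm:max} and \eqref{scale} give $Kq\sim\lambda_N^{(new)}$ at the threshold for which $m=1$. Comparing $x$ with that threshold by means of \eqref{dens} gives
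\[
Kq=(1+o(1))\lambda_N^{(new)}m^{1-\beta+o(1)}.
\]
If $m_\infty$ is $0$ or $\infty$, we again have $Kq=o(1+\sqrt m)$. Otherwise $C(x)$ converges to Poisson$(m_\infty+\lambda m_\infty^{1-\beta})$. We may then take $k$ constant, since the power vanishes if $k\to\infty$. The level constraint reads $m_\infty\le m_k$, which gives ii). The maximum over $k$ exists: all terms are at least $\alpha$, and they tend to $\alpha$ as $k\to\infty$ because $1-\beta<1/2$.

Finally, let $\lambda=\infty$. The same thresholds, with $k=1$ if $\beta>1/2$, give $Kq/(1+\sqrt m)\to\infty$. The power then tends to one by the first inequality in \eqref{decomp}. \ $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:st}}.
\emph{i)} We show that a partition sees only a fraction $\vartheta:=2/(\gamma\mu^2)$ of the flares, and sees these as perfectly aligned. At cost $K/N$ in total variation, we may take the starting times uniform on $[1/2,N-1/2]$. A flare at $i+s$, with $|s|\le1/2$ and direction $v$, adds $\mu(1-|s|)v$ to $S_i$ and $\mu|s|v$ to $S_{i+\operatorname{sgn}s}$. For uniform $v$, its likelihood ratio is
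\[
\ell_{i,s}:=\int e^{\mu(1-|s|)\langle v,S_i\rangle-\mu^2(1-|s|)^2/2}\,M_{v,s}\ud v,\qquad M_{v,s}:=e^{\mu|s|\langle v,S_{i+\operatorname{sgn}s}\rangle-\mu^2s^2/2}.
\]
Compare it with the random signal that is zero with probability $1-\vartheta$, and otherwise adds $\mu v$ to one $S_i$, with $v$ and $i\in\{1,\dots,N-1\}$ uniform. By \eqref{hybrid}, the laws with $K$ signals of either kind are within $\ee_0|\sum_i(X_i-\ee_0X_i)|$ of each other, where
\[
X_i:=\eps\int_{-1/2}^{1/2}\ell_{i,s}\ud s-\eps\vartheta h(R_i).
\]
By \eqref{mom}, this distance tends to zero provided that $N\ee_0(|X_1|\wedge X_1^2)\to0$.

We have $\ee_0(M_{v,s}-1)^2=e^{\mu^2s^2}-1\le\mu^2s^2e^{\mu^2s^2}$. By Minkowski's inequality, the conditional $L^2$ norm of $X_1$ given $S_1$, with $R_1=x$, is at most
\[
\eps\Big|2\int_0^{1/2}h_s(x)\ud s-\vartheta h(x)\Big|+2\eps\int_0^{1/2}\mu s\,e^{\mu^2s^2/2}h_s(x)\ud s .
\]
For all $x$ this is at most $C\mu\eps\bar h(x)$. So the values $x\notin\mathcal I$ contribute $o(1)$, by the choice of $\mathcal I$. On $\mathcal I$, \eqref{ratio} and dominated convergence give $2\int_0^{1/2}h_s(x)\ud s\sim\vartheta h(x)$, and the second term is $O(\eps h(x)\mu^{-3})$. The norm is thus $o(\eps\vartheta h(x))$, uniformly on $\mathcal I$. These values contribute $o(1)$ times
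\[
N\ee_0\min\{\eps\vartheta h(R_1),(\eps\vartheta h(R_1))^2\}=\vartheta K\,\ee_\qq\min\{1,\eps\vartheta h(R_0)\},
\]
which is bounded by point ii) of Lemma~\ref{lm:star}.

It remains to treat the aligned signals. As in the proof of Theorem~\ref{thm:opt}, pass to a Poisson number of signals and then to Bernoulli numbers in each window. The likelihood ratio becomes $\prod_{i=1}^{N-1}\{1-p+ph(R_i)\}$, with $p=\vartheta K/(N-1)$. Point ii) of Lemma~\ref{lm:star}, with $K'=Np$, and Lemma~\ref{lm:array} give the power $\Pi(\lambda)$.

\smallskip
\emph{ii)} Let the flares start at independent uniform points of the form $3i+5/2$ in $[2,N-2]$, with uniform directions. With probability tending to one these points are distinct, and the flares are then isolated. The variables $(S_{3i+2}+S_{3i+3})/\sqrt2$ are sufficient, and a flare shifts one of them by a vector of norm $\mu/\sqrt2$. Apply Lemma~\ref{lm:loc} and \eqref{mom} with $\beta/\sqrt2$ in place of $\beta$. They show that one flare moves the law of the data by at most $N^{-\kappa(\beta/\sqrt2)+o(1)}$ in total variation. By \eqref{hybrid}, $K$ flares move it by $o(1)$. \ $\square$

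\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item \emph{Adaptive minimax detection of heterogeneous Gaussian blocks}. Preprint, arXiv:2612.47594.
\item Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51, 2402--2425.
\item Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 409--428.
\item Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. \emph{Electron. J. Stat.} 12, 4094--4137.
\item Dolera, E., Favaro, S., Bulgarelli, A. and Aboudan, A. (2018). A Wilks' theorem for grouped data. arXiv preprint.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
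\item Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.}, 39--79.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\item Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\item Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. \emph{J. Amer. Statist. Assoc.} 105, 1156--1166.
\item Kou, J. and Walther, G. (2022). Large-scale inference with block structure. \emph{Ann. Statist.} 50, 1541--1572.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.
\item Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
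\item Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6, 191--213.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
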